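\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pr}{\mathrm{p}^1{}_\#}
\newcommand{\ud}{\operatorname{u\text{-}d}}
\newcommand{\vd}{\operatorname{v\text{-}d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\eps}{\varepsilon}
\title{Stability and directional derivatives in mean field type differential games with controlled diffusion}
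\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum mean field type differential games on the torus, with compact control sets and a terminal payoff, in which both players control the drift and a possibly degenerate idiosyncratic diffusion. For continuous data, we show that a semicontinuous function of time and probability is stable in the sense of Krasovskii and Subbotin if and only if it satisfies a terminal inequality and an inequality for directional derivatives along the shifts $x+\tau w+\sqrt\tau z$. Without noise, this contains Averboukh's theorem and removes its bound on the directions. With noise, Gaussian directions $z$ do not suffice. The upper and lower feedback values are the extreme solutions of the two inequalities. If the coefficients are also Lipschitz in the state and the measure and satisfy Isaacs' condition, then the two inequalities have exactly one common continuous solution with the given terminal data. It is the value of the game both in feedback and in nonanticipative strategies.

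\medskip\noindent\textbf{MSC:} 49N70, 49N80, 49J52, 91A15.
\end{abstract}

\section{Introduction}
In a mean field type differential game two opponents steer a continuum of identical interacting agents. The position of the game is the distribution of the agents. Thus the value is a function on a space of probabilities, and it is rarely smooth.

For finite dimensional games, Krasovskii and Subbotin~\cite{KS} described the value by two properties, $u$- and $v$-stability. Each says that one player can keep a function from moving against him while the opponent's control is constant. Subbotin~\cite{Sub} expressed these properties as inequalities for directional derivatives. Averboukh extended this theory to deterministic mean field type games. In~\cite{AvKS} he built feedback strategies by the extremal shift rule and proved that the value exists. In~\cite{Av}, the starting point of the present paper, he obtained the infinitesimal form of stability for Lipschitz dynamics. His derivatives are taken along shifts $x+\tau w$, with $w$ in a ball fixed in advance. Related viability theorems for a single decision maker are proved in~\cite{AvViab,AMQ,BF,BDF}. All these results on measures concern agents without noise.

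Games with diffusing agents have mostly been studied through nonanticipative strategies and viscosity solutions, following Fleming and Souganidis~\cite{FS}. Cosso and Pham~\cite{CP} established dynamic programming and the viscosity property of the upper and lower values, and considered uniqueness for the lifted equation. Daudin, Jackson and Seeger~\cite{DJS} proved that these values coincide under Isaacs' condition when the diffusion is constant and nondegenerate. They point out that their method covers neither degenerate noise nor fully nonlinear equations. Comparison theorems that allow a controlled diffusion are given in~\cite{BEZ}, under regularity in a weak metric, and in~\cite{ZTZ}, for one player. Stochastic analogs of tangent directions appear in~\cite{AD,Kel}, for systems without mean field interaction.

Our aim is to extend the theorem of~\cite{Av} to games in which both players control a possibly degenerate diffusion. We keep the torus, the compact control sets and the terminal payoff of~\cite{Av}, and there is no common noise. The main result, Theorem~\ref{th:main}, characterizes stability by directional derivatives. It requires only continuity of the data. The admissible directions are described by their first two conditional moments, and no bound is imposed on them. Theorem~\ref{th:extreme} then identifies the upper and lower feedback values as the extreme solutions of the resulting inequalities. Under the Lipschitz and Isaacs conditions, Theorem~\ref{th:value} shows that the two inequalities determine the value. It also shows that feedback strategies and the nonanticipative strategies of~\cite{CP} give the same value. This equivalence was left open in~\cite{Av} even without noise.

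Several ideas are borrowed. Splitting a displacement into a drift part and a centered part goes back to~\cite{AD}. Sufficiency is proved by proximal aiming~\cite{KS,CLSW} and the superposition principle~\cite{Fig,Tre}. The extremal shift rule fails for controlled diffusions, and we replace it by a tracking rule that acts over many steps. Its construction combines a minimax argument in the spirit of Blackwell~\cite{Bl}, Jensen's lemma~\cite{CIL} and the insertion of a $C^{1,1}$ function~\cite{Ber}. It also uses the choice of a scale at which a function is nearly quadratic, a device familiar from~\cite{CS}.

Section~\ref{s:prel} describes the game, and Section~\ref{s:main} states the results. Sections~\ref{s:flows} and~\ref{s:shift} treat flows and shifts. The two parts of the main theorem are proved in Sections~\ref{s:suff} and~\ref{s:nec}. Section~\ref{s:extreme} deals with the upper and lower values, Section~\ref{s:track} with the tracking rule, and Section~\ref{s:value} with the value.

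\section{Preliminaries}\label{s:prel}
We use the following conventions.
\begin{itemize}
\item Functions on $\td=\rd/\mathbb Z^d$ are identified with periodic functions on $\rd$. The law of a position is always taken modulo $\mathbb Z^d$.
\item $\PP(X)$ is the set of Borel probabilities on $X$, and $\PP^2(X)$ is the subset with finite second moment, equipped with the Wasserstein metric $W_2$. We write $\langle\varphi,\alpha\rangle=\int\varphi\,d\alpha$. The push-forward of $\alpha$ by $h$ is $h_\#\alpha$, and $\pr\alpha$ is the first marginal.
\item $|\cdot|$ is the Euclidean norm of a vector or matrix, $\|A\|$ is the operator norm, and $A:a=\operatorname{tr}(Aa)$.
\item A function $\varphi$ is $c$-semiconcave if $\varphi-\frac c2|\cdot|^2$ is concave. It is $c$-semiconvex if $-\varphi$ is $c$-semiconcave.
\item $C$ denotes constants that depend only on the data of the game.
\end{itemize}
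We shall use the minimax theorem~\cite{Fan} in the following form.
\begin{itemize}
\item[(M)] Consider a family of continuous affine functions on a nonempty compact convex set. If each finite convex combination of them is nonpositive somewhere, then all of them are nonpositive at one common point.
\end{itemize}

\subsection{Mean field type differential game}
Each agent obeys the equation
\begin{equation}\label{eq:sde}
dX_t=f(t,X_t,m(t),u_t,v_t)\,dt+\sigma(t,X_t,m(t),u_t,v_t)\,dB_t,\qquad t\in[0,T].
\end{equation}
Here $m(t)\in\PP(\td)$ is the law of $X_t$, $B$ is a Brownian motion of any finite dimension, $u_t\in U$ and $v_t\in V$. The first player chooses $u$ to minimize $g(m(T))$, and the second chooses $v$ to maximize it. For $p\in\rd$ and a symmetric matrix $A$, put
\[
\ell(t,x,m,u,v;p,A)=p\cdot f(t,x,m,u,v)+\tfrac12A:(\sigma\sigma^\top)(t,x,m,u,v).
\]
Condition (C1) below is always in force. The other two are assumed only where stated.
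\begin{enumerate}[label=(C\arabic*)]
\item $U$ and $V$ are compact metric spaces, and $f,\sigma,g$ are continuous.
\item $f$ and $\sigma$ are $L$-Lipschitz in $(x,m)$ for the distance $|x-x'|+W_2(m,m')$.
\item (Isaacs' condition) $\min_u\max_v\ell=\max_v\min_u\ell$ for all $t,x,m,p,A$.
\end{enumerate}
Set $R_f=\max|f|$, $R_\sigma=\max|\sigma|$ and
\[
F_1(t,x,m,u)=\co\{(f,\sigma\sigma^\top)(t,x,m,u,v):v\in V\}.
\]
The distributions of constant controls of the first player form the set $\mathcal A[m]=\{\alpha\in\PP(\td\times U):\pr\alpha=m\}$.

\begin{definition}
A \emph{motion} produced on $[s,r]$ by $\alpha\in\PP(\td\times U)$ consists of a probability space with a filtration $(\mathcal G_t)$, a $\mathcal G_s$-measurable $U$-valued variable $u$, a continuous adapted $\rd$-valued process $X$, and progressively measurable processes $b,a$ such that
\begin{enumerate}[label=(\roman*)]
\item $(X_s,u)$ has the law $\alpha$;
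\item $M_t=X_t-X_s-\int_s^tb_{t'}dt'$ is a martingale with quadratic covariation $\int_s^ta_{t'}dt'$;
\item $(b_t,a_t)\in F_1(t,X_t,m(t),u)$ almost everywhere, where $m(t)$ is the law of $X_t$.
\end{enumerate}
The curve $\alpha(t)$ of the laws of $(X_t,u)$ is called a \emph{flow}. The set of all resulting measures $m(r)$ is denoted by $\mathcal R_1(s,r,\alpha)$.
\end{definition}
So the first player holds each agent's control constant, and the second uses a relaxed control. Exchanging the players, we define $F_2(t,x,m,v)$, $\mathcal B[m]\subset\PP(\td\times V)$ and $\mathcal R_2(s,r,\beta)$. For $\sigma=0$ these are the motions of~\cite[Section 4]{Av}.

\subsection{Strategies and value functions}
A \emph{feedback strategy} $\mathfrak u$ of the first player assigns an element of $\mathcal A[m]$ to each position $(t,m)$. Given a partition $\Pi=\{s=t_0<\dots<t_K=T\}$, it generates all sequences with $m_0=m$ and $m_{k+1}\in\mathcal R_1(t_k,t_{k+1},\mathfrak u[t_k,m_k])$. Feedback strategies $\mathfrak v$ of the second player generate sequences in the same way. The upper and lower values are
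\[
\Gamma_1(s,m)=\inf_{\mathfrak u,\Pi}\ \sup_{(m_k)}g(m_K),\qquad \Gamma_2(s,m)=\sup_{\mathfrak v,\Pi}\ \inf_{(m_k)}g(m_K).
\]

Under (C2) we also consider the formalization of~\cite{CP}. Fix a filtered probability space satisfying the usual conditions, with $\mathcal G_s$ atomless. Fix on it a Brownian motion $B$ and a $\mathcal G_s$-measurable $X_s$ with law $m$. For progressively measurable controls $u,v$, let $J(u,v)=g(m(T))$ be the payoff along the solution of~\eqref{eq:sde}. A map from the controls of one player to those of the other is \emph{nonanticipative} if, for each $t$, controls that agree almost everywhere up to time $t$ have images that agree almost everywhere up to time $t$. With $\mathbf a,\mathbf b$ ranging over such maps, put
\[
\mathrm{Val}^-(s,m)=\inf_{\mathbf a}\sup_vJ(\mathbf a[v],v),\qquad \mathrm{Val}^+(s,m)=\sup_{\mathbf b}\inf_uJ(u,\mathbf b[u]).
\]

\begin{definition}
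An upper semicontinuous function $\psi:[0,T]\times\PP(\td)\to\mathbb R$ is \emph{$v$-stable} if $\psi(T,\cdot)\le g$ and, for all $s<r$, $m$ and $\alpha\in\mathcal A[m]$, some $m'\in\mathcal R_1(s,r,\alpha)$ satisfies $\psi(r,m')\ge\psi(s,m)$.

A lower semicontinuous function $\psi$ is \emph{$u$-stable} if $\psi(T,\cdot)\ge g$ and, for all $s<r$, $m$ and $\beta\in\mathcal B[m]$, some $m'\in\mathcal R_2(s,r,\beta)$ satisfies $\psi(r,m')\le\psi(s,m)$.
\end{definition}
The terminal inequalities are printed the other way round in~\cite{Av}. The orientation above is the one needed to bound the values. It has no effect on the infinitesimal conditions.

\section{Main result}\label{s:main}
A \emph{direction} over $\alpha\in\PP(\td\times U)$ is a measure $\eta\in\PP^2(\td\times U\times\rd\times\rd)$, with coordinates $(x,u,w,z)$, whose $(x,u)$-marginal is $\alpha$ and which is centered in $z$:
\[
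\int z\,\eta(d(w,z)|x,u)=0\quad\text{for $\alpha$-a.e. }(x,u).
\]
Let $\mathcal N(\alpha)$ be the set of directions over $\alpha$. Let $\mathcal N_*(\alpha)$ be the subset on which $|w|\le R_f$ $\eta$-a.e.\ and $\int|z|^4d\eta\le3R_\sigma^4$. Put
\[
\Theta^\tau(x,u,w,z)=x+\tau w+\sqrt\tau z.
\]

\begin{definition}
For $s<T$, $\alpha\in\mathcal A[m]$ and $\eta\in\mathcal N(\alpha)$, the $v$-derivative of $\psi$ is
\[
\vd\psi(s;\eta)=\limsup_{\substack{\tau\downarrow0,\ \eta'\in\mathcal N(\alpha)\\ W_2(\eta',\eta)\to0}}\frac{\psi(s+\tau,\Theta^\tau{}_\#\eta')-\psi(s,m)}{\tau}.
\]
For $\eta\in\mathcal N_*(\alpha)$, we write $\vd_*\psi(s;\eta)$ for the same limit with $\eta'$ restricted to $\mathcal N_*(\alpha)$. The $u$-derivatives $\ud\psi$ and $\ud_*\psi$ are defined with $V$ in place of $U$ and $\liminf$ in place of $\limsup$.
\end{definition}

The vectogram $\mathcal F_1(s,\alpha)$ consists of all $\eta\in\mathcal N(\alpha)$ such that
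\begin{equation}\label{eq:vect}
\int(w,zz^\top)\,\eta(d(w,z)|x,u)\in F_1(s,x,m,u)\quad\text{for $\alpha$-a.e. }(x,u).
\end{equation}
Let $\mathcal F_1^*(s,\alpha)$ consist of those $\eta\in\mathcal F_1(s,\alpha)\cap\mathcal N_*(\alpha)$ for which $w\in\co f(s,x,m,u,V)$ $\eta$-a.e. The sets $\mathcal F_2(s,\beta)$ and $\mathcal F_2^*(s,\beta)$ are defined symmetrically.

\begin{theorem}\label{th:main}
Assume \textup{(C1)}. For an upper semicontinuous $\psi:[0,T]\times\PP(\td)\to\mathbb R$ with $\psi(T,\cdot)\le g$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\psi$ is $v$-stable.
\item For every $s<T$ and $\alpha\in\PP(\td\times U)$, there is $\eta\in\mathcal F_1^*(s,\alpha)$ with $\vd_*\psi(s;\eta)\ge0$.
\item For every $s<T$ and every $\alpha$ whose marginal on $U$ has finite support,
\begin{equation}\label{eq:v}
\sup\{\vd\psi(s;\eta):\eta\in\mathcal F_1(s,\alpha)\}\ge0.
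\end{equation}
\end{enumerate}
Likewise, let $\psi$ be lower semicontinuous with $\psi(T,\cdot)\ge g$. Then $\psi$ is $u$-stable if and only if, for all $s<T$ and $\beta$, some $\eta\in\mathcal F_2^*(s,\beta)$ satisfies $\ud_*\psi(s;\eta)\le0$. This holds if and only if
\begin{equation}\label{eq:u}
\inf\{\ud\psi(s;\eta):\eta\in\mathcal F_2(s,\beta)\}\le0
\end{equation}
for every $s<T$ and every $\beta$ whose marginal on $V$ has finite support.
\end{theorem}

\begin{remark}
Let $\sigma=0$. Then $z=0$ on $\mathcal N_*(\alpha)$, so (b) is the condition of~\cite{Av} with radius $R_f$ and with the supremum attained. That condition, with any radius, implies (c). Hence Theorem~\ref{th:main} contains the main theorem of~\cite{Av}. Even here it gives more. In (c) there is no radius, only the conditional mean of $w$ is constrained, and only finitely valued controls are tested. Neither (C2) nor (C3) is needed.
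\end{remark}

\begin{theorem}\label{th:extreme}
Assume \textup{(C1)}. Then $\Gamma_1$ is the greatest upper semicontinuous function $\psi$ that satisfies $\psi(T,\cdot)\le g$ and~\eqref{eq:v} for all $s<T$ and $\alpha$. Also, $\Gamma_2$ is the least lower semicontinuous function $\psi$ that satisfies $\psi(T,\cdot)\ge g$ and~\eqref{eq:u} for all $s<T$ and $\beta$.
\end{theorem}

\begin{theorem}\label{th:value}
Assume \textup{(C1)--(C3)}. Then $\Gamma_1=\Gamma_2=\mathrm{Val}^-=\mathrm{Val}^+$, and this function is continuous. A continuous function $\psi$ coincides with it if and only if $\psi(T,\cdot)=g$ and both~\eqref{eq:v} and~\eqref{eq:u} hold for all $s<T$, $\alpha$ and $\beta$.
\end{theorem}

One might expect the Gaussian directions of the Euler scheme to be enough. They are not, even for functions that are Lipschitz in $m$.

\begin{example}
Let $d=1$, $f=0$, $\sigma=u\in[0,1]$, and let $V$ be a point. Let $m^*(t)$ be the law of $Y_t=\int_0^t1_{\{B_r>0\}}dB_r$. Put $\psi(t,m)=W_2(m,m^*(t))$ and $g=\psi(T,\cdot)$. This function is $u$-stable: couple $X_s$ optimally with $Y_s$ and take $X_t=X_s+Y_t-Y_s$.

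Consider the position $(0,\delta_0)$. Since $Y_\tau$ has the law of $\sqrt\tau Y_1$, the quantity $\tau^{-1/2}\psi(\tau,\Theta^\tau{}_\#\eta')$ can tend to zero only if $z$ has the law of $Y_1$ under $\eta$. For every other direction, $\ud\psi(0;\eta)=+\infty$. By the formulas of It\^o and Tanaka,
\[
\EE Y_1^3=3\int_0^1\EE[Y_t1_{\{B_t>0\}}]\,dt=\frac34\int_0^1\EE|B_t|\,dt>0.
\]
Thus~\eqref{eq:u} fails if the law of $z$ is required to be Gaussian, or even symmetric.
\end{example}

The statements for the two players are exchanged by replacing $g,\psi$ with $-g,-\psi$. In Sections~\ref{s:flows}--\ref{s:extreme} we therefore consider only $v$-stability. The implication (b)$\Rightarrow$(c) is immediate.

\section{Flows produced by constant controls}\label{s:flows}
The flows solve a Fokker--Planck inclusion of mean field type; such inclusions are the subject of~\cite{AvFPK}. We prove the few facts that we need and claim no novelty for them. Put $C_1=8(R_f^4+3R_\sigma^4)$.

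\begin{lemma}\label{l:mom}
There is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ and the following property. For a motion on $[t,t+h]$, $h\le1$, put
\[
w=\frac1h\int_t^{t+h}b_{t'}dt',\qquad z=\frac{M_{t+h}}{\sqrt h},\qquad\xi=X_{t+h}-X_t=hw+\sqrt hz.
\]
Let $\EE'$ be the conditional expectation given $(X_t\bmod\mathbb Z^d,u)$, and let $F=F_1(t,X_t,m(t),u)$. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|w|\le R_f$, $\EE'z=0$, $\EE'|z|^4\le3R_\sigma^4$, $\EE'|\xi|^4\le C_1h^2$ and $W_2(\alpha(t+h),\alpha(t))\le C\sqrt h$;
\item each of the following is at most $\varpi(h)$:
\[
\dist(\EE'(w,zz^\top),F),\qquad\dist(h^{-1}\EE'(\xi,\xi\xi^\top),F),\qquad\EE'\dist(w,\co f(t,X_t,m(t),u,V)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\operatorname{tr}a\le R_\sigma^2$, It\^o's formula gives $\EE'|M_{t'}|^2\le R_\sigma^2(t'-t)$ and
\[
\EE'|M_{t+h}|^4\le6R_\sigma^2\int_t^{t+h}\EE'|M_{t'}|^2dt'\le3R_\sigma^4h^2.
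\]
This yields (i). The map $F_1$ has a concave modulus of continuity in the Hausdorff metric. By (i) and Jensen's inequality, $\EE'\dist((b_{t'},a_{t'}),F)$ is bounded by a modulus of $h$. Now $\EE'(w,zz^\top)=h^{-1}\int_t^{t+h}\EE'(b_{t'},a_{t'})dt'$, and the distance to a convex set is convex. This gives the first and third bounds in (ii). The second follows from $h^{-1}\EE'(\xi,\xi\xi^\top)=\EE'(w,zz^\top)+O(\sqrt h)$.
\end{proof}

Let $\mathcal D$ be the separable Banach space of functions $\varphi(x,u)$ that are continuous on $\td\times U$ together with their $x$-derivatives $D\varphi$ and $D^2\varphi$. For $\alpha\in\mathcal A[m]$, set
\[
\mathcal H(t,\alpha,\varphi)=\int\max_{v\in V}\ell(t,x,m,u,v;D\varphi(x,u),D^2\varphi(x,u))\,\alpha(d(x,u)).
\]
This function is continuous, and $|\mathcal H|\le C\|\varphi\|_{\mathcal D}$.

\begin{proposition}\label{p:fp}
A continuous curve $\alpha(\cdot):[s,r]\to\PP(\td\times U)$ is a flow if and only if
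\begin{equation}\label{eq:fp}
\langle\varphi,\alpha(t'')-\alpha(t')\rangle\le\int_{t'}^{t''}\mathcal H(t,\alpha(t),\varphi)\,dt\qquad(\varphi\in\mathcal D,\ s\le t'<t''\le r).
\end{equation}
\end{proposition}
\begin{proof}
A flow satisfies~\eqref{eq:fp} by It\^o's formula. Conversely, assume~\eqref{eq:fp}. The Borel selections $(b,a)(t,x,u)\in F_1(t,x,\pr\alpha(t),u)$ form a nonempty, convex, weakly compact subset of $L^2(\alpha(t)dt)$. To a step function $t\mapsto\varphi_t\in\mathcal D$, equal to $\varphi_i$ on $[t_i,t_{i+1})$, associate the affine function
\[
(b,a)\mapsto\sum_i\langle\varphi_i,\alpha(t_{i+1})-\alpha(t_i)\rangle-\int_s^r\langle b\cdot D\varphi_t+\tfrac12a:D^2\varphi_t,\alpha(t)\rangle\,dt.
\]
It depends linearly on the step function. By~\eqref{eq:fp}, it is nonpositive at a selection that maximizes the integrand pointwise. By (M), one selection makes all these functions nonpositive, and hence zero. So $\alpha(\cdot)$ solves the Fokker--Planck equation with coefficients $(b,a)$, in which $u$ is a parameter.

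The superposition principle (\cite{Fig}, \cite[Theorem 2.5]{Tre}) states that a narrowly continuous probability solution of a Fokker--Planck equation on $\mathbb R^n$, with bounded Borel coefficients, is the curve of marginals of a solution of the corresponding martingale problem. To apply it, embed $\td$ smoothly in $\mathbb R^{2d}$, and embed $U$ in $[0,1]$ by a Borel injection $j$. Transport the coefficients by It\^o's formula, with zero coefficients in the last coordinate and off the image. The $U$-marginal of $\alpha(t)$ is constant, and $j$ is an almost everywhere limit of bounded continuous functions with respect to it. Hence the transported curve is narrowly continuous and solves the transported equation. The resulting process stays on the embedded torus, and its last coordinate is constant. Its continuous lift to $\rd$ is the required motion.
\end{proof}

\begin{corollary}\label{c:comp}
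A concatenation of flows is a flow. Let $\alpha_n(\cdot)$ be flows on $[s_n,r_n]$, extended by constants to $[0,T]$, where $s_n\to s$, $r_n\to r$ and $s<r$. Then a subsequence converges uniformly to a curve that is a flow on $[s,r]$.
\end{corollary}
\begin{proof}
The curves are equicontinuous by Lemma~\ref{l:mom}. Inequality~\eqref{eq:fp} is preserved by concatenation and by uniform limits.
\end{proof}

\section{The shift operator and test functions}\label{s:shift}
Put $\Xi^\tau(x,u,w,z)=(x+\tau w+\sqrt\tau z,u)$, so that $\pr(\Xi^\tau{}_\#\eta)=\Theta^\tau{}_\#\eta$.

\begin{lemma}\label{l:shift}
Let $\eta\in\mathcal F_1(s,\alpha)$ and $\varphi\in\mathcal D$. As $\tau\downarrow0$ and $\eta'\to\eta$ in $\mathcal N(\alpha)$,
\[
\frac1\tau\langle\varphi,\Xi^\tau{}_\#\eta'-\alpha\rangle\longrightarrow\int(w\cdot D\varphi+\tfrac12zz^\top:D^2\varphi)\,d\eta\le\mathcal H(s,\alpha,\varphi).
\]
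\end{lemma}
\begin{proof}
With $\zeta=z+\sqrt\tau w$, Taylor's formula gives
\[
\frac{\varphi(x+\sqrt\tau\zeta,u)-\varphi(x,u)}\tau=\frac{z\cdot D\varphi}{\sqrt\tau}+w\cdot D\varphi+\int_0^1(1-\theta)\,\zeta\zeta^\top:D^2\varphi(x+\theta\sqrt\tau\zeta,u)\,d\theta.
\]
The first term has zero integral, because $\eta'$ is centered. The remaining terms have quadratic growth and converge locally uniformly. Convergence in $W_2$ therefore gives the limit. The inequality follows from~\eqref{eq:vect}.
\end{proof}

Fix a finite set $U_0\subset U$ and a dense sequence $(\varphi_i)$ in $\mathcal D$ that contains $-\varphi_i$ together with $\varphi_i$. For $n\ge1$ and $(t,y)\in\mathbb R\times\mathbb R^n$, put $\iota(\alpha)=(\langle\varphi_i,\alpha\rangle)_{i\le n}$ and
\begin{equation}\label{eq:supc}
\psi^n(t,y)=\max_{t'\in[0,T],\ \alpha'\in\PP(\td\times U_0)}\Big\{\psi(t',\pr\alpha')-\frac n2\big(|t'-t|^2+|\iota(\alpha')-y|^2\big)\Big\}.
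\end{equation}

\begin{lemma}\label{l:prox}
Suppose that $\psi$ satisfies \textup{(c)} and that the maximum in~\eqref{eq:supc} is attained at $(t',\alpha')$ with $t'<T$. Then there is $\omega\in\mathbb R^n$ such that $\omega_i\le\mathcal H(t',\alpha',\varphi_i)$ for $i\le n$, and
\[
\psi^n(t+h,y+h\omega)\ge\psi^n(t,y)-K_nh^2\qquad(h>0).
\]
Here $K_n$ does not depend on $t$, $y$ or $h$.
\end{lemma}
\begin{proof}
Put $\varphi=\sum_{i\le n}(\iota_i(\alpha')-y_i)\varphi_i$. Compare $(t',\alpha')$ with $(t'+\tau,\Xi^\tau{}_\#\eta')$ in~\eqref{eq:supc}. By Lemma~\ref{l:shift},
\[
\vd\psi(t';\eta)\le n\big(t'-t+\mathcal H(t',\alpha',\varphi)\big)\quad\text{for all }\eta\in\mathcal F_1(t',\alpha').
\]
By (c), the right-hand side is nonnegative. Choose a Borel function $v(x,u)$ that attains the maximum in $\mathcal H(t',\alpha',\varphi)$, and set
\[
\omega_i=\int\ell(t',x,\pr\alpha',u,v(x,u);D\varphi_i,D^2\varphi_i)\,d\alpha'.
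\]
Then $\omega_i\le\mathcal H(t',\alpha',\varphi_i)$, $|\omega_i|\le C\|\varphi_i\|_{\mathcal D}$ and $t'-t+(\iota(\alpha')-y)\cdot\omega\ge0$. Using $(t',\alpha')$ as a competitor for $\psi^n(t+h,y+h\omega)$, we lose at most $\frac n2(1+|\omega|^2)h^2$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}. Sufficiency}\label{s:suff}
Assume (c). First let $s<r<T$, and let $\alpha_*\in\mathcal A[m_*]$ be carried by $\td\times U_0$ with $U_0$ finite. Put
\[
c=\psi(s,m_*),\qquad\epsilon_n=\big(2(\max\psi-c+1)/n\big)^{1/2}.
\]
If $\psi^n(t,y)\ge c-1$, then every maximizer in~\eqref{eq:supc} satisfies $|t'-t|\le\epsilon_n$ and $|\iota(\alpha')-y|\le\epsilon_n$.

Take $n$ so large that $r+\epsilon_n<T$. Take $h=(r-s)/K\le1/n$ with $K_n(r-s)h\le1/n$, and put $t_k=s+kh$. Start from $y_0=\iota(\alpha_*)$, so that $\psi^n(s,y_0)\ge c$. Given $y_k$, let $(t'_k,\alpha_k)$ be a maximizer for $\psi^n(t_k,y_k)$. Set $y_{k+1}=y_k+h\omega$, with $\omega$ from Lemma~\ref{l:prox}. By induction, $\psi^n(t_k,y_k)\ge c-kK_nh^2\ge c-1/n$, so the lemma applies at every step. We obtain
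\begin{gather}
\psi(t'_K,\pr\alpha_K)\ge c-1/n,\qquad|t'_k-t_k|\le\epsilon_n,\qquad|\iota(\alpha_0)-\iota(\alpha_*)|\le\epsilon_n,\label{eq:s1}\\
\langle\varphi_i,\alpha_l-\alpha_k\rangle\le h\sum_{j=k}^{l-1}\mathcal H(t'_j,\alpha_j,\varphi_i)+2\epsilon_n\qquad(i\le n,\ k<l).\label{eq:s2}
\end{gather}

Let $\alpha^n(t)=\alpha_k$ on $[t_k,t_{k+1})$ and $\alpha^n(r)=\alpha_K$. Applying~\eqref{eq:s2} to $\pm\varphi_i$ shows that these curves are asymptotically equicontinuous in the compact space $\PP(\td\times U)$. So a subsequence converges uniformly to a continuous curve $\alpha(\cdot)$. By~\eqref{eq:s2} and density, the limit satisfies~\eqref{eq:fp}, and hence it is a flow. By~\eqref{eq:s1} and upper semicontinuity, $\alpha(s)=\alpha_*$ and $\psi(r,\pr\alpha(r))\ge c$.

Now let $r\le T$ and $\alpha_*\in\mathcal A[m_*]$ be arbitrary. Choose $r_n\uparrow r$ with $r_n<T$. Rounding $u$ to finite nets, approximate $\alpha_*$ by elements of $\mathcal A[m_*]$ with finitely many control values. Corollary~\ref{c:comp} and upper semicontinuity give a flow from $\alpha_*$ with $\psi(r,\pr\alpha(r))\ge\psi(s,m_*)$. This proves (a).\qed

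\section{Proof of Theorem~\ref{th:main}. Necessity}\label{s:nec}
Assume (a), and fix $s<T$ and $\alpha\in\mathcal A[m]$. For small $\tau$, choose a motion on $[s,s+\tau]$ with $\psi(s+\tau,m(s+\tau))\ge\psi(s,m)$. Let $\eta_\tau$ be the law of $(X_s,u,w,z)$, with $w,z$ as in Lemma~\ref{l:mom}. Then $\eta_\tau\in\mathcal N_*(\alpha)$ and $\Theta^\tau{}_\#\eta_\tau=m(s+\tau)$.

The set $\mathcal N_*(\alpha)$ is compact in $W_2$. Indeed, fourth moments are bounded on it, and centering means that $\int\phi(x,u)z\,d\eta=0$ for all continuous $\phi$. Let $\eta$ be a limit point of $\eta_\tau$ as $\tau\downarrow0$. Then $\vd_*\psi(s;\eta)\ge0$.

The third bound in Lemma~\ref{l:mom}(ii) shows that $w\in\co f(s,x,m,u,V)$ $\eta$-a.e. The first shows that
\[
\int(p\cdot w+\tfrac12A:zz^\top)\,d\eta\le\int\max_v\ell(s,x,m,u,v;p,A)\,d\alpha
\]
for all continuous functions $p(x,u)$, $A(x,u)$. By approximation this extends to bounded Borel functions. Take $(p,A)=(p_0,A_0)1_E$, where $E$ is a Borel set and $(p_0,A_0)$ runs over a countable dense set. Separation then gives~\eqref{eq:vect}. Thus $\eta\in\mathcal F_1^*(s,\alpha)$, which proves (b).\qed

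\section{Proof of Theorem~\ref{th:extreme}}\label{s:extreme}
By Theorem~\ref{th:main}, it is enough to show that $\Gamma_1$ is the greatest $v$-stable function. The sets $\mathcal F_1(s,\alpha)$ contain conditionally Gaussian directions, so the constant $\min g$ satisfies (c). In particular, the sets $\mathcal R_1(s,r,\alpha)$ are nonempty. They are compact by Corollary~\ref{c:comp}. For a bounded upper semicontinuous function $\phi$ on $\PP(\td)$, put
\[
G_{s,r}\phi(\alpha)=\max_{\mathcal R_1(s,r,\alpha)}\phi,\qquad\mathsf D_{s,r}\phi(m)=\inf_{\alpha\in\mathcal A[m]}G_{s,r}\phi(\alpha).
\]
The function $G_{s,r}\phi$ is upper semicontinuous by Corollary~\ref{c:comp}. If $m_n\to m$, then gluing with optimal plans shows that every $\alpha\in\mathcal A[m]$ is a limit of measures $\alpha_n\in\mathcal A[m_n]$. Hence $\mathsf D_{s,r}\phi$ is upper semicontinuous too.

For a partition $\Pi$ of $[s,T]$, set $\Gamma^\Pi=\mathsf D_{t_0,t_1}\cdots\mathsf D_{t_{K-1},T}\,g$. Backward induction gives $\Gamma_1(s,\cdot)=\inf_\Pi\Gamma^\Pi$. A $v$-stable function satisfies $\psi(s,\cdot)\le\mathsf D_{s,r}\psi(r,\cdot)$, so $\psi\le\Gamma_1$.

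At an intermediate time $t$, the first player may keep the distribution $\alpha(t)$ reached by the flow. Since flows concatenate, $\mathsf D_{s,t}\mathsf D_{t,r}\le\mathsf D_{s,r}$. Thus $\Gamma^\Pi$ decreases under refinement. Fix $s<r$ and $\alpha\in\mathcal A[m]$. As $\Pi$ runs over the partitions of $[r,T]$, the sets
\[
\{m'\in\mathcal R_1(s,r,\alpha):\Gamma^\Pi(m')\ge\Gamma_1(s,m)\}
\]
are nonempty, compact and directed downward. A common point $m'$ satisfies $\Gamma_1(r,m')\ge\Gamma_1(s,m)$.

It remains to check semicontinuity in $(s,m)$. Let $\bar\Gamma$ be the upper semicontinuous envelope of $\Gamma_1$. The inequality just proved passes to $\bar\Gamma$, by Corollary~\ref{c:comp} and the approximation of $\alpha$ used above. Also $\bar\Gamma(T,\cdot)\le g$, by Lemma~\ref{l:mom}(i) and the continuity of $g$. So $\bar\Gamma$ is $v$-stable. Hence $\bar\Gamma\le\Gamma_1$, and the two functions coincide.\qed

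\section{A tracking rule for controlled diffusions}\label{s:track}
In this section (C1)--(C3) hold, and $C_*=L^2+2L$. The extremal shift rule keeps two copies of the system close: over a step of length $h$, their squared distance is multiplied by $1+O(h)$, up to an error $o(h)$. No such rule exists for controlled diffusions. Take $d=2$, $f=0$, $\sigma=\operatorname{diag}(u,v)$ and $U=V=[0,1]$, and start both copies at $\delta_0$. Whatever $\alpha$ is used in the first copy, the response in the second can be the constant $u'\in\{0,1\}$ with $|u'-(\int u^2d\alpha)^{1/2}|\ge1/2$. The squared distance at time $h$ is then at least $(1/4-o(1))h$. The next statement shows that the estimate can be restored over many steps.

\begin{proposition}\label{p:track}
For every $\eps>0$ there is $\Delta_0>0$ such that, for each $\Delta\in(0,\Delta_0]$, some integer $N$ has the following property. Let $s\le T-\Delta$, $t_k=s+k\Delta/N$ and $\mu_0,\nu_0\in\PP(\td)$. One can choose $\alpha_k\in\mathcal A[\mu_k]$ and $\beta_k\in\mathcal B[\nu_k]$, as functions of $k,\mu_0,\nu_0,\mu_k,\nu_k$, so that for all responses
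\[
\mu_{k+1}\in\mathcal R_1(t_k,t_{k+1},\alpha_k),\qquad\nu_{k+1}\in\mathcal R_2(t_k,t_{k+1},\beta_k)
\]
one has
\[
W_2^2(\mu_N,\nu_N)\le(1+6C_*\Delta)\,W_2^2(\mu_0,\nu_0)+\eps\Delta.
\]
\end{proposition}

We first show that the second order expansion of a $C^{1,1}$-valued submartingale can be predicted at a suitable scale. Below, $P_\lambda$ is convolution with the centered Gaussian law of covariance $\lambda I$. On a finite probability space with a filtration $(\mathcal G_k)$, we write $\EE_k=\EE[\,\cdot\,|\mathcal G_k]$.

\begin{lemma}\label{l:pred}
Given $M\ge1$ and $\Delta,\eps'\in(0,1]$, there is an integer $N$ with the following property. Let $\chi_0,\dots,\chi_N$ be adapted random periodic $C^{1,1}$ functions on any finite filtered probability space, with
\[
|\chi_k|\le M,\qquad\|D^2\chi_k\|\le2\ \text{a.e.},\qquad\chi_k\le\EE_k\chi_{k+1}+M/N.
\]
Then there are deterministic $n\in[1,\eps'N]\cap\mathbb Z$ and $\lambda>0$ such that, with $\delta=n\Delta/N$, $A_k=D^2P_\lambda\chi_k$ and
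\[
e_k(z)=|D\chi_{k+n}(z)-D\chi_k(z)|+\sup_{\zeta\in\rd}\frac{|\chi_{k+n}(z+\zeta)-\chi_{k+n}(z)-D\chi_{k+n}(z)\cdot\zeta-\frac12A_k(z)\zeta\cdot\zeta|}{\delta+|\zeta|^4/\delta},
\]
one has $\frac1N\sum_{k=0}^{N-n}\EE\int_{\td}e_k\le\eps'$.
\end{lemma}
\begin{proof}
Here constants depend only on $d$ and $M$. Fix a small $\vartheta\in(0,1)$ and an integer $J\ge\vartheta^{-2}$. Put $\lambda_0=1$. For $j<J$, choose an integer $N_j\ge(\vartheta^2\lambda_j)^{-2}$ and put $\lambda_{j+1}=\vartheta^2\Delta/N_j<\lambda_j$. Let $N=N_0\cdots N_{J-1}$.

The Fourier multipliers of the operators $P_{\lambda_{j+1}}-P_{\lambda_j}$ are nonnegative, and their sum is at most $1$. Hence
\[
\sum_{j<J}\|D^2(P_{\lambda_{j+1}}-P_{\lambda_j})\chi_k\|_{L^2}^2\le\|D^2\chi_k\|_{L^2}^2\le4d.
\]
So for some $j$,
\begin{equation}\label{eq:gap}
\frac1N\sum_{k=1}^N\EE\|D^2(P_{\lambda_{j+1}}-P_{\lambda_j})\chi_k\|^2_{L^2}\le4d\vartheta^2.
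\end{equation}
Take $n=N/N_j$, $\lambda=\lambda_j$ and $\lambda'=\lambda_{j+1}$. Then $n/N\le\vartheta^4$, $\lambda'=\vartheta^2\delta$ and $\delta\le\vartheta^4\lambda$. For a sequence of random functions, write $[\phi_k]^2=\frac1N\sum_{k=0}^{N-n}\EE\|\phi_k\|_{L^2}^2$.

For fixed $z$, the sequence $Z_k=\chi_k(z)+M+Mk/N$ is a submartingale with values in $[0,3M]$. Therefore $\EE(Z_{k+n}-Z_k)^2\le\EE Z_{k+n}^2-\EE Z_k^2$. Summing over $k$, and then using $\|D\phi\|_{L^2}^2\le C\|\phi\|_{L^2}\|D^2\phi\|_{L^2}$, we get
\begin{equation}\label{eq:time}
[\chi_{k+n}-\chi_k]\le C\sqrt{n/N}\le C\vartheta^2\lambda,\qquad[D\chi_{k+n}-D\chi_k]\le C\vartheta.
\end{equation}

For $y\in\rd$, put
\[
\mathsf T_y\phi(z)=\delta^{-1}\big(\phi(z+\sqrt\delta y)-\phi(z)-\sqrt\delta D\phi(z)\cdot y\big).
\]
Then $\|\mathsf T_y\phi\|_{L^2}\le\frac12|y|^2\|D^2\phi\|_{L^2}$. The function $r_k(z,y)=\mathsf T_y\chi_{k+n}(z)-\frac12A_k(z)y\cdot y$ is the sum of four terms:
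\[
\mathsf T_y(I-P_{\lambda'})\chi_{k+n},\quad\mathsf T_y(P_{\lambda'}-P_\lambda)\chi_{k+n},\quad\mathsf T_yP_\lambda(\chi_{k+n}-\chi_k),\quad\mathsf T_yP_\lambda\chi_k-\tfrac12A_ky\cdot y.
\]
The function $(I-P_{\lambda'})\chi_{k+n}$ is bounded by $C\lambda'$, and its gradient by $C\sqrt{\lambda'}$. So the first term is at most $C(\vartheta^2+\vartheta|y|)$. The second has $[\,\cdot\,]$-norm at most $C\vartheta|y|^2$, by~\eqref{eq:gap}. So does the third, by~\eqref{eq:time} and $\|D^2P_\lambda\phi\|_{L^2}\le C\lambda^{-1}\|\phi\|_{L^2}$. The fourth is at most $C|y|^3\sqrt{\delta/\lambda}$. Altogether,
\[
[r_k(\cdot,y)]\le C\vartheta(1+|y|^4).
\]

Finally, $|r_k|\le2|y|^2$ and $|D_yr_k|\le4|y|$. Hence the functions $y\mapsto r_k(z,y)/(1+|y|^4)$ are equi-Lipschitz and vanish at infinity uniformly. So there is a finite set $Y$, depending only on $d$ and $\eps'$, such that
\[
e_k(z)\le|D\chi_{k+n}(z)-D\chi_k(z)|+\frac{\eps'}2+\sum_{y\in Y}\frac{|r_k(z,y)|}{1+|y|^4}.
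\]
The required average is thus at most $\eps'/2+C(1+\#Y)\vartheta$. It remains to take $\vartheta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:track}]
Let $\eps\le1$. It suffices to obtain the estimate with $C\eps$ in place of $\eps$. Constants $C_\eps$ may depend on $\eps$, but not on $\Delta$ or $N$. We assume $(2C_*+1)\Delta\le\eps$, and put $h=\Delta/N$ and $W=W_2(\mu_0,\nu_0)$.

By (C3) and uniform continuity, there are finite sets $U_0\subset U$ and $V_0\subset V$ with the following property. Whenever $|p|\le\sqrt d$ and $\|A\|\le2$, for any $t,z,m$ some $u\in U_0$ and $v\in V_0$ satisfy
\begin{equation}\label{eq:saddle}
\max_{v'\in V}\ell(t,z,m,u,v';p,A)\le\min_{u'\in U}\ell(t,z,m,u',v;p,A)+\eps.
\end{equation}

\emph{Step 1. Freezing the coefficients.} For $\rho>0$, let $\mathcal Q_1(x,u)$ be the set of $Q\in\PP(\rd)$ such that
\[
\int|\xi|^4dQ\le C_1h^2,\qquad\dist\Big(\frac1h\int(\xi,\xi\xi^\top)\,dQ,\ F_1(s,x,\mu_0,u)\Big)\le\rho.
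\]
Define $\mathcal Q_2(y,v)$ in the same way from $F_2(s,y,\nu_0,v)$.

The transition laws of successive motions can be joined into a Markov chain. By Lemma~\ref{l:mom}, its increments have conditional means at most $R_fh$ and second moments at most $Ch$. So $W_2(\mu_k,\mu_0)$ and $W_2(\nu_k,\nu_0)$ are at most $C\sqrt\Delta$ in any play. By Lemma~\ref{l:mom} again, we can choose $\rho=\rho(\Delta)$, independent of $N$ and tending to $0$ with $\Delta$, so that in any play the conditional laws of the increments lie in $\mathcal Q_1(x,u)$ and $\mathcal Q_2(y,v)$, respectively. We may assume $(1+R_f^2)\sqrt\Delta\le\rho\le1$. Then these sets contain Gaussian laws, so they are nonempty.

For bounded periodic functions $\Phi$ and $\Psi$, upper and lower semicontinuous respectively, put
\[
\mathsf S_u\Phi(x)=\max_{Q\in\mathcal Q_1(x,u)}\int\Phi(x+\xi)\,dQ,\qquad\mathsf I_v\Psi(y)=\min_{Q\in\mathcal Q_2(y,v)}\int\Psi(y+\xi)\,dQ.
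\]
The constraints have compact graphs. Hence these operators preserve the respective semicontinuity, and Borel optimizers exist \cite[Proposition 7.33]{BS}. Both operators are monotone, $\mathsf S_u$ is convex, and $\mathsf I_v$ is concave. In any play,
\begin{equation}\label{eq:one}
\langle\Phi,\mu_{k+1}\rangle\le\int\mathsf S_u\Phi(x)\,d\alpha_k,\qquad\langle\Psi,\nu_{k+1}\rangle\ge\int\mathsf I_v\Psi(y)\,d\beta_k.
\end{equation}

Let $n\le N$ and $\delta=nh$. The optimizers give $\mathsf S_u^n\Phi(x)=\EE\Phi(x+\xi)$, where $\xi=x_n-x$ for a Markov chain with $x_0=x$ and increments distributed in $\mathcal Q_1(x_i,u)$. The conditional means of the increments are $O(h)$. Burkholder's inequality therefore gives $\EE|x_i-x|^4\le C\delta^2$, and the cross terms in $\EE\xi\xi^\top$ sum to $O(\delta^{3/2})$. Since $F_1$ is convex-valued and Lipschitz in $x$,
\begin{equation}\label{eq:multi}
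\EE|\xi|^4\le C\delta^2,\qquad\dist\big(\delta^{-1}\EE(\xi,\xi\xi^\top),F_1(s,x,\mu_0,u)\big)\le C\rho.
\end{equation}
The same holds for $\mathsf I_v^n$, with $F_2(s,y,\nu_0,v)$.

\emph{Step 2. The rule.} Let $\mathcal K_N$ be the set of pairs of continuous periodic functions with $|\Phi|,|\Psi|\le d$ and $\Phi(x)-\Psi(y)\le\frac14|x-y|^2$ on $\rd\times\rd$. For $k<N$, let $\mathcal K_k$ consist of all pairs
\[
\Big(\min_{u\in U_0}\sum_ic_i\,\mathsf S_u\Phi^i,\ \ \max_{v\in V_0}\sum_ic_i\,\mathsf I_v\Psi^i\Big),
\]
where $(c_i)$ is a finite probability vector and $(\Phi^i,\Psi^i)\in\mathcal K_{k+1}$. Put
\[
\mathcal V_k(\mu,\nu)=\sup_{(\Phi,\Psi)\in\mathcal K_k}\big(\langle\Phi,\mu\rangle-\langle\Psi,\nu\rangle\big).
\]
By Kantorovich duality, $\mathcal V_N=\frac14W_2^2$.

Consider the pairs $(\alpha,\beta)\in\mathcal A[\mu_k]\times\mathcal B[\nu_k]$ with controls in $U_0$ and $V_0$. Through their conditional probabilities, they form a weakly compact convex subset of $L^2(\mu_k;\mathbb R^{U_0})\times L^2(\nu_k;\mathbb R^{V_0})$. Each $(\Phi,\Psi)\in\mathcal K_{k+1}$ defines on it the continuous affine function
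\[
\int\mathsf S_u\Phi(x)\,d\alpha-\int\mathsf I_v\Psi(y)\,d\beta-\mathcal V_k(\mu_k,\nu_k).
\]
A convex combination of these functions is minimized by choosing $u$ and $v$ pointwise. Its minimum is nonpositive by the definition of $\mathcal K_k$. By (M), some pair $(\alpha_k,\beta_k)$ makes all of them nonpositive. We take this pair as the rule. By~\eqref{eq:one}, $\mathcal V_k(\mu_k,\nu_k)$ does not increase in any play.

It therefore suffices to prove that every $(\Phi_0,\Psi_0)\in\mathcal K_0$ satisfies
\begin{equation}\label{eq:goal}
\Phi_0(x)-\Psi_0(y)\le\tfrac14(1+2C_*\Delta)|x-y|^2+\Delta(C_*W^2+C\eps).
\end{equation}
Indeed, integrating against an optimal plan then gives
\[
\tfrac14W_2^2(\mu_N,\nu_N)\le\mathcal V_0(\mu_0,\nu_0)\le\tfrac14(1+6C_*\Delta)W^2+C\eps\Delta.
\]

The definition of a given element of $\mathcal K_0$ unfolds into a finite tree. This yields a finite filtered probability space and adapted pairs $(\Phi_k,\Psi_k)\in\mathcal K_k$, with $\Phi_k=\min_u\EE_k\mathsf S_u\Phi_{k+1}$ and $\Psi_k=\max_v\EE_k\mathsf I_v\Psi_{k+1}$. By monotonicity and Jensen's inequality,
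\begin{equation}\label{eq:dp}
\Phi_k\le\EE_k\mathsf S_u^n\Phi_{k+n},\qquad\Psi_k\ge\EE_k\mathsf I_v^n\Psi_{k+n}\qquad(u\in U_0,\ v\in V_0).
\end{equation}

\emph{Step 3. Regularization.} Put $\kappa_k=1+2C_*(N-k)h$ and $\gamma=\eps\Delta$, so that $\kappa_k+\gamma\le1+\eps$. Define the periodic functions
\begin{gather*}
\Phi_k^\sharp(z)=\max_x\big\{\Phi_k(x)-\tfrac{\kappa_k}2|x-z|^2\big\},\qquad\Psi_k^\flat(z)=\min_y\big\{\Psi_k(y)+\tfrac{\kappa_k}2|y-z|^2\big\},\\
\theta_k(q)=\max_z\big\{\Phi_k^\sharp(z)-\Psi_k^\flat(z)-\tfrac\gamma2|z-q|^2\big\}.
\end{gather*}
Let $z_k(q)$ be a $\mathcal G_k$-measurable maximizer, Borel in $q$. If $x$ and $y$ are optimizers for $z=z_k(q)$, then
\begin{equation}\label{eq:contact}
\theta_k(q)=\Phi_k(x)-\Psi_k(y)-\tfrac{\kappa_k}2\big(|x-z|^2+|y-z|^2\big)-\tfrac\gamma2|z-q|^2.
\end{equation}
By periodicity, $x-z$, $y-z$ and $z-q$ lie in $[-\frac12,\frac12]^d$. Put $\bar\theta_k=\EE\int_{\td}\theta_k$. We have $\theta_N\le0$. Taking $z=(x+y)/2$, we also get, for all $x,y$,
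\begin{equation}\label{eq:start}
\Phi_0(x)-\Psi_0(y)-\tfrac{\kappa_0}4|x-y|^2\le\max(\Phi_0^\sharp-\Psi_0^\flat)\le\bar\theta_0+\gamma d/8.
\end{equation}

Let $\chi_k$ be the least $(1+\eps)$-semiconcave majorant of $\Phi_k^\sharp$. It is periodic, and $|\chi_k|\le d$. Since $\Phi_k^\sharp$ is $(1+\eps)$-semiconvex,
\[
\Phi_k^\sharp\le\tfrac12\big(\chi_k(\cdot+\zeta)+\chi_k(\cdot-\zeta)\big)+\tfrac{1+\eps}2|\zeta|^2\qquad(\zeta\in\rd).
\]
The right-hand side is $(1+\eps)$-semiconcave, so it also majorizes $\chi_k$. Thus $\chi_k$ is $(1+\eps)$-semiconvex as well. Consequently $\chi_k\in C^{1,1}$ and $\|D^2\chi_k\|\le1+\eps$. By periodicity, $|D\chi_k|\le\sqrt d$.

For each $q$, the function $\Psi_k^\flat+\theta_k(q)+\frac\gamma2|\cdot-q|^2$ is another $(1+\eps)$-semiconcave majorant of $\Phi_k^\sharp$. Hence, for all $x',y',z',q$,
\begin{align}
\Phi_k(x')&\le\chi_k(z')+\tfrac{\kappa_k}2|x'-z'|^2,\label{eq:A}\\
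-\Psi_k(y')&\le-\chi_k(z')+\tfrac{\kappa_k}2|y'-z'|^2+\theta_k(q)+\tfrac\gamma2|z'-q|^2.\label{eq:B}
\end{align}

Apply~\eqref{eq:A} at time $k+1$ with $(x',z')=(x+\xi,z+\xi)$. This gives
\[
\mathsf S_u\Phi_{k+1}(x)\le\chi_{k+1}(z)+\tfrac{\kappa_k}2|x-z|^2+Ch.
\]
By~\eqref{eq:dp}, the $(1+\eps)$-semiconcave function $\EE_k\chi_{k+1}+Ch$ majorizes $\Phi_k^\sharp$, and hence $\chi_k$. Treating~\eqref{eq:B} in the same way and using~\eqref{eq:contact}, we arrive at
\begin{equation}\label{eq:crude}
\chi_k\le\EE_k\chi_{k+1}+Ch,\qquad\theta_k\le\EE_k\theta_{k+1}+Ch.
\end{equation}
So Lemma~\ref{l:pred} applies, with $M$ depending only on the data. Its parameter $\eps'$ will be chosen in Step 6; this choice determines $N$. From now on, $n$, $\delta$, $A_k$ and $e_k$ are those of the lemma. Note that $\|A_k\|\le1+\eps$.

\emph{Step 4. The contact points have a bounded density.} This is the argument of Jensen's lemma. The function $\phi=\Phi_k^\sharp-\Psi_k^\flat+2|\cdot|^2$ is convex. At $z_i=z_k(q_i)$, $i=1,2$, it is touched from above by a paraboloid with Hessian at most $5I$ and gradient $p_i=\gamma(z_i-q_i)+4z_i$. So, for all $z$,
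\[
\phi(z_1)+p_1\cdot(z-z_1)\le\phi(z)\le\phi(z_2)+p_2\cdot(z-z_2)+\tfrac52|z-z_2|^2.
\]
Take $z=z_2+(p_1-p_2)/5$ and add the symmetric inequality. This gives $|p_1-p_2|\le5|z_1-z_2|$, and so $\gamma|q_1-q_2|\le10|z_1-z_2|$. Thus $z_k$ has a $10/\gamma$-Lipschitz inverse. It maps $[0,1)^d$ into a cube of side $2$, and $e_k$ is periodic. Therefore
\begin{equation}\label{eq:jensen}
\int_{[0,1)^d}e_k(z_k(q))\,dq\le(20/\gamma)^d\int_{\td}e_k(z)\,dz.
\end{equation}

\emph{Step 5. A block of $n$ steps.} Fix $k\le N-n$ and $q$, and take $x,y,z$ as in~\eqref{eq:contact}. Put $p=D\chi_k(z)$, $A=A_k(z)$ and $e=e_k(z)$. By~\eqref{eq:contact}, both~\eqref{eq:A} and~\eqref{eq:B} are equalities at $(x,y,z)$. Differentiating in $z'$, we get $p=\kappa_k(x-z)=\kappa_k(z-y)+\gamma(z-q)$. Hence
\begin{equation}\label{eq:p}
|p-(x-z)|+|p+(y-z)|\le C\Delta.
\end{equation}
Choose $u\in U_0$ and $v\in V_0$ satisfying~\eqref{eq:saddle} at $(s,z,\mu_0;p,A)$. All these objects except $e$ are $\mathcal G_k$-measurable.

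Put $\Lambda=(A+(1+2\eps)I)^{-1}$ and $\tilde A=\Lambda A\Lambda+(I-\Lambda)^2$, so that $\|\Lambda\|\le1/\eps$. The vector $\Lambda\xi$ minimizes the right-hand side of the next inequality over $\zeta$. Hence
\begin{equation}\label{eq:matrix}
\tilde A\xi\cdot\xi\le A\zeta\cdot\zeta+2\eps|\zeta|^2+|\xi-\zeta|^2\qquad(\xi,\zeta\in\rd).
\end{equation}
Apply~\eqref{eq:A} at time $k+n$ with $(x',z')=(x+\xi,z+\Lambda\xi)$, and expand $\chi_{k+n}$ using the definition of $e$. By~\eqref{eq:p} and $|\kappa_{k+n}-1|\le C\Delta$,
\begin{align*}
\Phi_{k+n}(x+\xi)\le{}&\chi_{k+n}(z)+\tfrac{\kappa_{k+n}}2|x-z|^2+(x-z+\tilde r)\cdot\xi+\tfrac12\tilde A\xi\cdot\xi\\
&+C_\eps\Delta|\xi|^2+C_\eps e\,(\delta+|\xi|^4/\delta).
\end{align*}
Here $\tilde r=\Lambda\big(D\chi_{k+n}(z)-(x-z)\big)+(\kappa_{k+n}-1)(I-\Lambda)(x-z)$, and $|\tilde r|\le C_\eps(e+\Delta)$. Together with~\eqref{eq:multi}, this gives
\[
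\mathsf S_u^n\Phi_{k+n}(x)\le\chi_{k+n}(z)+\tfrac{\kappa_{k+n}}2|x-z|^2+\delta\Big[\max_{v'}\ell(s,x,\mu_0,u,v';x-z,\tilde A)+C_\eps(e+\rho)\Big].
\]
Now apply~\eqref{eq:matrix} to corresponding columns of $\sigma(s,x,\mu_0,u,v')$ and $\sigma(s,z,\mu_0,u,v')$. By (C2) and~\eqref{eq:p},
\[
\ell(s,x,\mu_0,u,v';x-z,\tilde A)\le\ell(s,z,\mu_0,u,v';p,A)+C_*|x-z|^2+C\eps.
\]
Since $\kappa_{k+n}+2C_*\delta=\kappa_k$, we obtain
\begin{equation}\label{eq:b1}
\mathsf S_u^n\Phi_{k+n}(x)-\tfrac{\kappa_k}2|x-z|^2\le\chi_{k+n}(z)+\delta\Big[\max_{v'}\ell(s,z,\mu_0,u,v';p,A)+C\eps+C_\eps(e+\rho)\Big].
\end{equation}

The same computation applies to~\eqref{eq:B}, with $(-\Psi,-\chi,-p,-A,y)$ in place of $(\Phi,\chi,p,A,x)$. There are two changes. First, the term $\frac\gamma2|z'-q|^2$ has expectation at most $\frac\gamma2|z-q|^2+C_\eps\gamma\delta$, and $\gamma\le\rho$. Second, the coefficients at $(y,\nu_0)$ are compared with those at $(z,\mu_0)$. This costs
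\[
L|y-z|(|y-z|+W)+\tfrac12L^2(|y-z|+W)^2\le C_*(|y-z|^2+W^2).
\]
The result is
\begin{equation}\label{eq:b2}
\begin{split}
-\mathsf I_v^n\Psi_{k+n}(y)&-\tfrac{\kappa_k}2|y-z|^2-\tfrac\gamma2|z-q|^2\le-\chi_{k+n}(z)+\theta_{k+n}(q)\\
&+\delta\Big[-\min_{u'}\ell(s,z,\mu_0,u',v;p,A)+C_*W^2+C\eps+C_\eps(e+\rho)\Big].
\end{split}
\end{equation}
Add~\eqref{eq:b1} and~\eqref{eq:b2} and take $\EE_k$. The terms $\chi_{k+n}(z)$ cancel. By~\eqref{eq:dp}, \eqref{eq:contact} and~\eqref{eq:saddle},
\[
\theta_k(q)\le\EE_k\theta_{k+n}(q)+\delta\big[C_*W^2+C\eps+C_\eps\rho+C_\eps\EE_ke_k(z_k(q))\big].
\]

\emph{Step 6. Summation.} Take expectations, integrate over $q\in[0,1)^d$, and sum over $k=0,\dots,N-n$. By~\eqref{eq:crude} and $\bar\theta_N\le0$,
\[
\sum_{k=0}^{N-n}(\bar\theta_k-\bar\theta_{k+n})=\sum_{k<n}\bar\theta_k-\sum_{k>N-n}\bar\theta_k\ge n(\bar\theta_0-C\delta).
\]
Using~\eqref{eq:jensen}, Lemma~\ref{l:pred}, $N\delta=n\Delta$ and $\delta\le\eps'\Delta$, we find
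\[
\bar\theta_0\le\Delta\big[C_*W^2+C\eps+C_\eps\rho(\Delta)+C_\eps\gamma^{-d}\eps'\big].
\]
Choose $\Delta_0$ so that $C_\eps\rho(\Delta)\le\eps$ for $\Delta\le\Delta_0$. Given $\Delta$, choose $\eps'$ so that $C_\eps\gamma^{-d}\eps'\le\eps$. The resulting $N$ does not depend on $s$, $\mu_0$, $\nu_0$ or the element of $\mathcal K_0$. Now~\eqref{eq:start} gives~\eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{th:value}}\label{s:value}
Fix $(s,m)$ with $s<T$, and let $\eps>0$. Divide $[s,T]$ into equal intervals of length at most $\Delta_0$. Start two copies of the system at $m$, and use Proposition~\ref{p:track} on each interval. By Section~\ref{s:extreme}, $\Gamma_1$ is $v$-stable and $\Gamma_2$ is $u$-stable. So the responses can be chosen to make $\Gamma_1$ nondecreasing along the first copy and $\Gamma_2$ nonincreasing along the second. The terminal measures $\mu,\nu$ then satisfy
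\[
\Gamma_1(s,m)\le g(\mu),\qquad\Gamma_2(s,m)\ge g(\nu),\qquad W_2^2(\mu,\nu)\le\eps Te^{6C_*T}.
\]
Since $g$ is uniformly continuous, $\Gamma_1\le\Gamma_2$.

Next we show that $\Gamma_2\le\mathrm{Val}^\pm\le\Gamma_1$. Fix a partition $\Pi=\{t_k\}_{k=0}^K$ of $[s,T]$. In the notation of Section~\ref{s:extreme}, put $\phi_K=g$ and $\phi_k=\mathsf D_{t_k,t_{k+1}}\phi_{k+1}$.

Let $Z$ be a $\mathcal G_{t_k}$-measurable position with law $m'$. The laws of the pairs $(Z,u)$, with $u$ measurable with respect to $\mathcal G_{t_k}$, are dense in $\mathcal A[m']$. To see this, take $\alpha\in\mathcal A[m']$ and cut $\td$ and $U$ into small Borel cells $E_i$ and $U_j$. Since $\mathcal G_{t_k}$ is atomless, the event $\{Z\in E_i\}$ splits into parts of probabilities $\alpha(E_i\times U_j)$. On each part let $u$ be a point of $U_j$.

The function $G_{t_k,t_{k+1}}\phi_{k+1}$ is upper semicontinuous. So we can choose a $\mathcal G_{t_k}$-measurable control $u_k[Z]$, depending only on the almost sure class of $Z$, such that
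\[
G_{t_k,t_{k+1}}\phi_{k+1}\big(\operatorname{Law}(Z,u_k[Z])\big)\le\phi_k(m')+\eps/K.
\]
Playing $u_k[X_{t_k}]$ on $[t_k,t_{k+1})$ defines a nonanticipative strategy $\mathbf a$. On each step, the solution of~\eqref{eq:sde} is a motion produced by the law of $(X_{t_k},u_k[X_{t_k}])$. Hence $J(\mathbf a[v],v)\le\Gamma^\Pi(m)+\eps$ for every $v$. It follows that $\mathrm{Val}^-\le\Gamma_1$.

On $[t_k,t_{k+1})$, the control $\mathbf a[v]$ depends only on $v$ up to time $t_k$. Therefore, for any nonanticipative $\mathbf b$, induction on $k$ produces controls with $u=\mathbf a[v]$ and $v=\mathbf b[u]$. This gives $\mathrm{Val}^+\le\Gamma_1$. The bounds $\mathrm{Val}^\pm\ge\Gamma_2$ are symmetric.

So the four values coincide. Their common value is continuous, because $\Gamma_1$ is upper and $\Gamma_2$ is lower semicontinuous. By Theorem~\ref{th:extreme}, it satisfies~\eqref{eq:v} and~\eqref{eq:u}. By the same theorem, any continuous $\psi$ with $\psi(T,\cdot)=g$ that satisfies both inequalities lies between $\Gamma_2$ and $\Gamma_1$. Hence it equals the value.\qed

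\end{document}
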